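# Finite-Width Expansion without a Depth Cutoff for Saturating Pre-activation ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-width expansion of a deep network is commonly expected to fail once the depth is comparable to the width $n$. We study a fully connected pre-activation ResNet at Gaussian initialization, on finitely many inputs with nonsingular covariance. For a class of saturating activations containing tanh, erf and sign, we prove that the moments of the depth-normalized empirical kernel have a $1/n$ expansion to all orders. Its coefficients and remainders are bounded uniformly in the depth $L$ and the residual scale $\varepsilon\in(0,1]$. For nonconstant Lipschitz activations, including ReLU, the same holds when $\varepsilon^2L$ is bounded. In both cases we compute the matrix-valued covariance $V_4$ and mean correction $K_1$ without a closure assumption. For tanh without bias, the variance of a normalized off-diagonal kernel entry at infinite depth is asymptotic to $v_*/n$ with $v_*\approx3.06$, whereas the kernel-only closure gives $\pi/(\pi-2)\approx2.75$.

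## 1 Introduction

Corrections to the Gaussian-process limit of a neural network are usually organized as a series in $1/n$. For critical MLPs the effective expansion parameter is the depth-to-width ratio [2–5], and the same ratio governs ReLU ResNets with unscaled branches [6]. Sharp Gaussian and Edgeworth approximations are known at fixed depth [7–9]. For ReLU ResNets, the width and depth limits commute when the branches are scaled to keep the residual time $T=\varepsilon^2L$ bounded [10, 11]. Concentration at all depths is known for batch-normalized MLPs that are linear [12] or assumed to be geometrically ergodic [13].

Kawase and Ota [1] developed an effective theory for the empirical kernel $G$ of a pre-activation ResNet. They found that equations closed on $G$ alone miss part of both $V_4$ and $K_1$, and they corrected this for one input and tanh by a Hermite truncation. They left open the correct theory for several inputs, its extension to nonsmooth activations, and its range of validity when $T$ grows with $n$. We answer the first two questions, and we answer the third for saturating activations, where no relation between depth and width is needed.

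Two features make this difficult. First, the preactivations grow like $\sqrt T$ [14], so in natural units tanh becomes a step function inside the diffusion coefficient of a particle system. The higher-order and uniform-in-time expansions of [15–18] assume smooth coefficients. Second, configurations in which two inputs have the same representation are invariant. Over unlimited depth, rare fluctuations can bring the network close to them, and one must show that it escapes at finite width.

We borrow the expansion along the linearized mean-field flow from [15–17] and the cumulant induction from [5]. Our covariance formula is in the spirit of path-space fluctuation theory [19] and of the dynamical mean-field treatment in [20]. The infinite-width fixed point for tanh is due to Yang and Schoenholz [14].

### 1.1 Setup and Notation

Fix $N$ inputs, a matrix $K^0\succ0$, and constants $C_W>0$, $C_b\ge0$. The preactivations $\phi_i^\ell\in\mathbb R^N$, $i\le n$, start as i.i.d. $\mathcal N(0,K^0)$ vectors and evolve by
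$$\phi_i^{\ell+1}(a)=\phi_i^\ell(a)+\varepsilon\Big(\sum_jW_{ij}^\ell\,\sigma(\phi_j^\ell(a))+b_i^\ell\Big),$$
with independent $W_{ij}^\ell\sim\mathcal N(0,C_W/n)$ and $b_i^\ell\sim\mathcal N(0,C_b)$. Put $h=\varepsilon^2\in(0,1]$ and $\tau_\ell=1+h\ell$.

Let $\mu^\ell=n^{-1}\sum_i\delta_{\phi_i^\ell}$ and $\gamma_K=\mathcal N(0,K)$, and define
$$F(z)_{ab}=C_b+C_W\sigma(z_a)\sigma(z_b),\qquad G^\ell=\mu^\ell(zz^\top),\qquad \widehat Q^\ell=\mu^\ell(F),\qquad Q(K)=\gamma_K(F).$$
Given the past, the increments $\phi_i^{\ell+1}-\phi_i^\ell$ are i.i.d. $\mathcal N(0,h\widehat Q^\ell)$. The infinite-width kernel solves $K^{\ell+1}=K^\ell+hQ(K^\ell)$. We abbreviate $Q_\ell=Q(K^\ell)$, $\chi_\ell=DQ(K^\ell)$ and $\gamma^\ell=\gamma_{K^\ell}$, and set
$$X^\ell(g)=\mu^\ell(g)-\gamma^\ell(g),\qquad \delta Q^\ell=X^\ell(F),\qquad \Delta^\ell=(G^\ell-K^\ell)/\tau_\ell .$$

We take $\sigma$ right-continuous and work under one of two hypotheses.

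* **(S) Saturating activation.** The function $\sigma$ has finite total variation and limits $\sigma_+\ne\sigma_-$, with $|\sigma(\pm z)-\sigma_\pm|\le C/z$ for $z>0$. Moreover $C_b+C_W\min(\sigma_+^2,\sigma_-^2)>0$. *Every* layer $\ell\ge0$ is admissible.
* **(F) Finite residual time.** The function $\sigma$ is nonconstant, and its variation on $[-r,r]$ is at most $C(1+r)$. The admissible layers are those with $h\ell\le T$, for a fixed $T$.

Hypothesis (S) covers tanh, erf, arctan and sign, as well as sigmoid and ReLU6 when $C_b>0$. It implies (F) for every $T$. Constants never depend on $n$, $h$ or the admissible layer. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\infty})$, that is, at most $C_pn^{-p}$ for every $p$.

With $\mathcal D=\frac12\nabla^2$, differentiating the Gaussian density gives
$$\partial_K\gamma_K(g)=\gamma_K(\mathcal Dg),\qquad |\partial_K^r\gamma_K(g)|\le C_r\lambda_{\min}(K)^{-r}\|g\|_{L^2(\gamma_K)}. \tag{1.1}$$
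For nonsmooth $g$, the first identity defines its right side. We also have $Q(K)\succ0$ whenever $K\succ0$, because the functions $\sigma(z_a)$ are linearly independent.

### 1.2 Summary of Main Results

**Theorem 1.1.** Assume (S) or (F). The following hold for all $n\ge1$, all $\varepsilon\in(0,1]$ and all admissible $\ell$.

(i) Let $\Phi$ be a polynomially bounded Borel function that is smooth on positive-definite matrices. There are coefficients $c_j(\varepsilon,\ell)$, each bounded uniformly in $(\varepsilon,\ell)$, such that for every $m$,
$$\Big|\mathbb E\,\Phi(G^\ell/\tau_\ell)-\Phi(K^\ell/\tau_\ell)-\sum_{j=1}^m\frac{c_j(\varepsilon,\ell)}{n^j}\Big|\le\frac{C_{m,\Phi}}{n^{m+1}}.$$

(ii) We have $\|\Delta^\ell\|_p\le C_pn^{-1/2}$ for every $p<\infty$. Every joint cumulant of $k\ge2$ entries of $\Delta^\ell$ is at most $C_kn^{1-k}$ in modulus.

(iii) Let $\xi_i$ be independent standard normals. The output $(n\tau_\ell)^{-1/2}\sum_i\xi_i\phi_i^\ell$ is within $C/n$ of $\mathcal N(0,K^\ell/\tau_\ell)$ in total variation.

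Three further results accompany this theorem.

* **Exact first corrections.** Under (S) or (F), $V_4$ equals the $G$-only prediction plus the covariance of an explicit colored-noise response. The same response gives the missing source of $K_1$ (Theorem 2.2).
* **Infinite depth.** Under (S), $\sqrt n\,\Delta^\ell$ has one explicit Gaussian limit, however $n$ and $\varepsilon^2\ell$ tend to infinity (Theorem 6.1).
* **Limits of validity.** Without bias, uniformity in depth fails for ReLU and for the Heaviside step (Section 7).

Section 2 computes the corrections. Sections 3 and 4 prove a rough concentration bound at all depths, and Section 5 upgrades it to Theorem 1.1. Section 6 treats infinite depth. Appendix A contains the mollification estimates.

## 2 Exact Finite-Width Corrections

### 2.1 Power Counting at Fixed Depth

For functions $(g_i)_{i\in B}$, let $c_B(x;Q)$ be the joint cumulant of the variables $g_i(x+\xi)$, where $\xi\sim\mathcal N(0,hQ)$. By conditional independence, the joint cumulant of the $\mu^{\ell+1}(g_i)$, $i\in B$, given the past is
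$$n^{1-|B|}\,\mu^\ell\big(c_B(\,\cdot\,;\widehat Q^\ell)\big). \tag{2.1}$$

**Proposition 2.1.** Fix $h$ and $\ell$, and let the $g_i$ be polynomially bounded Borel functions. Then $\mathbb EX^\ell(g_1)=O(n^{-1})$, and the joint cumulant of $X^\ell(g_1),\dots,X^\ell(g_k)$ is $O(n^{1-k})$. Here the constants may depend on $h$ and $\ell$.

*Proof.* The case $\ell=0$ follows from independence. Assume the claim at $\ell$, so that $\|X^\ell(g)\|_p=O(n^{-1/2})$. Since $Q_\ell\succ0$, we can Taylor expand (2.1) in $\delta Q^\ell$. Up to an error smaller than any prescribed power of $1/n$ in every $L^p$, it equals $n^{1-|B|}$ times a polynomial in variables $X^\ell(g)$. Taking $|B|=1$ gives the bound on the mean.

A joint cumulant of $r$ products is the sum, over partitions of their factors that connect all $r$ products, of the products of the block cumulants [21]. Hence $r$ such polynomials have joint cumulant $O(n^{1-r})$. By the law of total cumulance [22], the cumulant at layer $\ell+1$ is the sum, over partitions $\pi$ of $\{1,\dots,k\}$, of the joint cumulant of the variables (2.1) with $B\in\pi$. Each term is $O(n^{|\pi|-k}n^{1-|\pi|})$. ∎

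### 2.2 The Covariance and the Mean

Let $Z^\ell$ be the Gaussian random walk with $Z^0\sim\mathcal N(0,K^0)$ and increments $\mathcal N(0,hQ_\ell)$. Define
$$\omega^\ell=Z^\ell Z^{\ell\top}-K^\ell,\qquad \zeta^\ell=F(Z^\ell)-Q_\ell-\chi_\ell\,\omega^\ell,$$
$$\beta^0=0,\qquad \beta^{\ell+1}=(I+h\chi_\ell)\beta^\ell+h\zeta^\ell .$$
Let $\Omega(K)_{ab,cd}=K_{ac}K_{bd}+K_{ad}K_{bc}$. The finite-step $G$-only covariance of [1, Appendix A] is given by $V_G^0=\Omega(K^0)$ and
$$V_G^{\ell+1}=(I+h\chi_\ell)V_G^\ell(I+h\chi_\ell)^\top+\Omega(K^{\ell+1})-\Omega(K^\ell). \tag{2.2}$$

**Theorem 2.2.** Assume (S) or (F). Set $K_1^0=0$ and
$$V_4^\ell=V_G^\ell+\operatorname{Cov}(\beta^\ell), \tag{2.3}$$
$$\frac{K_1^{\ell+1}-K_1^\ell}{h}=\chi_\ell K_1^\ell+\tfrac12D^2Q(K^\ell):\big[V_4^\ell-\Omega(K^\ell)\big]+\mathbb E\big[\beta^\ell:\mathcal DF(Z^\ell)\big]. \tag{2.4}$$
Then, for all admissible $\ell$,
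$$\Big|\mathbb EG^\ell-K^\ell-\frac{K_1^\ell}n\Big|\le\frac{C\tau_\ell}{n^2},\qquad \Big|\operatorname{Cov}(G^\ell)-\frac{V_4^\ell}n\Big|\le\frac{C\tau_\ell^2}{n^2}.$$

Here $\beta:\mathcal DF=\frac12\sum_{c,d}\beta_{cd}\partial_c\partial_dF$. No smoothness is needed, because $\beta^\ell$ depends only on $Z^0,\dots,Z^{\ell-1}$ and the derivatives can be moved onto the density of the last increment.

*Proof.* We identify the coefficients at fixed $h$ and $\ell$. The uniform error bounds then follow from Theorem 1.1, whose proof does not use this theorem.

Put $\alpha^0=0$ and
$$I_g^\ell=g(Z^\ell)-\gamma^\ell(g)+\gamma^\ell(\mathcal Dg):\alpha^\ell,\qquad \alpha^{\ell+1}=\alpha^\ell+hI_F^\ell .$$
For now, let $K_1^\ell$ denote the limit of $n(\mathbb EG^\ell-K^\ell)=h\sum_{\ell'<\ell}n\mathbb E\,\delta Q^{\ell'}$. We show by induction that
$$n\mathbb E[X^\ell(f)X^\ell(g)]\to\mathbb E[I_f^\ell I_g^\ell], \tag{2.5}$$
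$$n\mathbb EX^\ell(g)\to\gamma^\ell(\mathcal Dg):K_1^\ell+\tfrac12\gamma^\ell(\mathcal D^2g):\operatorname{Cov}(\alpha^\ell)+\mathbb E[\alpha^\ell:\mathcal Dg(Z^\ell)]. \tag{2.6}$$

Both are clear at $\ell=0$. Write $Pg=g*\gamma_{hQ_\ell}$ and $\tilde g=Pg+h\gamma^{\ell+1}(\mathcal Dg):F$. Up to $O(n^{-3/2})$ in $L^p$, the conditional mean of $X^{\ell+1}(g)$ is
$$X^\ell(\tilde g)+hX^\ell(\mathcal DPg):\delta Q^\ell+\tfrac{h^2}2\gamma^{\ell+1}(\mathcal D^2g):(\delta Q^\ell)^{\otimes2}. \tag{2.7}$$
Direct substitution gives $I^\ell_{\tilde g}=\mathbb E[I_g^{\ell+1}\mid Z^0,\dots,Z^\ell]$. Also, $n$ times the conditional covariance of $X^{\ell+1}(f)$ and $X^{\ell+1}(g)$ tends to $\gamma^\ell(P(fg)-Pf\,Pg)$. This is the mean conditional covariance of $I_f^{\ell+1}$ and $I_g^{\ell+1}$, so (2.5) holds at $\ell+1$.

By (2.5), $n$ times the mean of the two quadratic terms in (2.7) tends to
$$\mathbb E[(\alpha^{\ell+1}-\alpha^\ell):\mathcal DPg(Z^\ell)]+\tfrac12\gamma^{\ell+1}(\mathcal D^2g):\big[\operatorname{Cov}(\alpha^{\ell+1})-\operatorname{Cov}(\alpha^\ell)\big].$$
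The linear term contributes (2.6) for $Pg$, plus $\gamma^{\ell+1}(\mathcal Dg):(K_1^{\ell+1}-K_1^\ell)$. The sum is (2.6) at $\ell+1$.

Taking quadratic $f$ and $g$ gives $V_4^\ell=\operatorname{Cov}(\omega^\ell+\alpha^\ell)$. By Gaussian integration by parts, the projection of $g(Z^\ell)$ onto the centered quadratic forms in the walk is $\gamma^\ell(\mathcal Dg):\omega^\ell$. Thus $\zeta^\ell$ and $\beta^\ell$ are orthogonal to all such forms. The process $\psi^\ell=\omega^\ell+\alpha^\ell-\beta^\ell$ obeys
$$\psi^{\ell+1}=(I+h\chi_\ell)\psi^\ell+\omega^{\ell+1}-\omega^\ell,$$
so its entries are such forms. Since $\omega^\ell$ is a martingale with covariance $\Omega(K^\ell)$, we get $\operatorname{Cov}(\psi^\ell)=V_G^\ell$. This proves (2.3).

The same projection gives $\mathbb E[(\alpha^\ell-\beta^\ell):\mathcal DF(Z^\ell)]=D^2Q(K^\ell):\operatorname{Cov}(\alpha^\ell,\omega^\ell)$. Substituting this into (2.6) with $g=F$ proves (2.4). ∎

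**Remark 2.3.** By (2.3), the $G$-only closure never overestimates the covariance. The two defects measured in [1] now have explicit limits. The projection defect $n\operatorname{Cov}(\widehat Q^\ell,G^\ell)-\chi_\ell V_4^\ell$ tends to $\operatorname{Cov}(\zeta^\ell,\beta^\ell)$, and the non-Wishart bias $B_Q^{\rm res}$ is the last term of (2.4).

## 3 Concentration at All Depths

### 3.1 The Deterministic Background

We may assume $N\ge2$, since adding an input does not affect the others. Under (S), let $F_\infty$ and $Q_\infty$ be defined with the step function $\sigma_-1_{z<0}+\sigma_+1_{z\ge0}$ in place of $\sigma$. Then
$$Q_\infty(k)_{ab}=q_*\Big(1-\nu+\frac{2\nu}\pi\arcsin\frac{k_{ab}}{\sqrt{k_{aa}k_{bb}}}\Big),$$
where $q_*=C_b+C_W(\sigma_+^2+\sigma_-^2)/2$ and $\nu=C_W(\sigma_+-\sigma_-)^2/(4q_*)\in(0,1]$. We have $\nu=1$ exactly when $C_b=0$ and $\sigma_-=-\sigma_+$.

The function $\mathfrak f(\rho)=1-\nu+\frac{2\nu}\pi\arcsin\rho-\rho$ is strictly concave on $[-1,0]$ and strictly convex on $[0,1]$. It satisfies $\mathfrak f(-1)=2\mathfrak f(0)=2-2\nu$, $\mathfrak f(1)=0$ and $\mathfrak f'(1-)=+\infty$. Hence it has a unique zero $\rho_*$ in $(-1,1)$, with $\rho_*\ge0$ and $\mathfrak f'(\rho_*)<0$. Put
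$$K_*=q_*\big((1-\rho_*)I+\rho_*\mathbf 1\mathbf 1^\top\big),\qquad \chi_*=DQ_\infty(K_*).$$

Let $\mathcal V$ consist of the vectors $e_a$ and $e_b-e_a$ with $a\ne b$, together with $e_a+e_b$ if $\nu=1$. Let $\mathcal K_c$ be the compact set of matrices $0\preceq k\preceq c^{-1}I$ with $v^\top kv\ge c$ for all $v\in\mathcal V$. As $\tau\to\infty$, $Q(\tau k)\to Q_\infty(k)$ uniformly on $\mathcal K_c$. By (1.1), the derivatives in $k$ also converge uniformly near $K_*$.

**Lemma 3.1.** Assume (S). For all $c,\delta>0$ there is $S$ with the following property. Suppose that $\tau_L\ge S^2$ and that, on the window $\tau_L/S\le\tau_\ell\le\tau_L$, a sequence of matrices satisfies
$$A^{\ell+1}=A^\ell+h\big(Q(A^\ell)+E^\ell\big),\qquad A^\ell/\tau_\ell\in\mathcal K_c,\qquad \sum h|E^\ell|\le\tau_L/S .$$
Then $|A^L/\tau_L-K_*|\le\delta$.

*Proof.* Otherwise let $S\to\infty$ along counterexamples, and use the time variable $\log(\tau_\ell/\tau_L)$. Arzelà–Ascoli gives a solution of $\dot k=Q_\infty(k)-k$ on $(-\infty,0]$ that stays in $\mathcal K_c$ and has $k(0)\ne K_*$.

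Boundedness forces $k_{aa}\equiv q_*$. Then $\rho=k_{ab}/q_*$ solves $\dot\rho=\mathfrak f(\rho)$, so it converges backward in time to a zero of $\mathfrak f$. The only zero allowed by $\mathcal K_c$ is $\rho_*$. Since $|\rho-\rho_*|$ is nonincreasing, $\rho\equiv\rho_*$, a contradiction. ∎

**Lemma 3.2.** Under (S) or (F), the matrices $K^\ell/\tau_\ell$ and $Q_\ell$ stay in a compact set of positive-definite matrices. Under (S), $K^\ell/\tau_\ell\to K_*$ as $\tau_\ell\to\infty$, uniformly in $h$. Moreover, under (S) there are a norm on symmetric matrices and $\kappa\in(0,1)$ such that
$$\|\tau DQ(\tau k)\|\le1-\kappa\quad\text{for large }\tau\text{ and all }k\text{ in a ball around }K_*. \tag{3.1}$$

*Proof.* Under (F) we have $K^0\preceq K^\ell\preceq CI$, and the claim follows from continuity of $Q$.

Under (S), $K^\ell\preceq C\tau_\ell I$. Let $\lambda_\ell\ge\lambda_0>0$ be the least eigenvalue of a $2\times2$ principal block of $K^\ell$. Write the corresponding Gaussian pair as $Z'+\sqrt{\lambda_\ell}\,\xi$, where $\xi$ is standard and $Z'$ is supported on a line. The event $|Z'|\le\sqrt{\lambda_\ell}$ has probability at least $c\sqrt{\lambda_\ell/\tau_\ell}$. Given such a $Z'$, the two activations are independent, and their variances are bounded below because $\sigma_+\ne\sigma_-$. Hence
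$$\lambda_{\ell+1}\ge\lambda_\ell+ch\sqrt{\lambda_\ell/\tau_\ell},$$
and induction gives $\lambda_\ell\ge\min(\lambda_0,c^2)\tau_\ell$. Lemma 3.1 now gives $K^\ell/\tau_\ell\to K_*$, and therefore $Q_\ell\to K_*$. Bounded times are covered by (F).

The operator $\chi_*$ is triangular. Its output has zero diagonal, and it multiplies off-diagonal entries by $1+\mathfrak f'(\rho_*)\in(0,1)$. It is therefore a strict contraction in a maximum norm with a large weight on the diagonal. This gives (3.1). ∎

### 3.2 Gaussian Smoothing of the Empirical Measure

We interpolate the network by $\phi_i(0)=0$ and $d\phi_i=\widehat Q_t^{1/2}dB_i$, with independent Brownian motions $B_i$. Here $\widehat Q_t=K^0$ on $[0,1)$ and $\widehat Q_t=\widehat Q^\ell$ on $[\tau_\ell,\tau_{\ell+1})$. We call the $\tau_\ell$ *grid times*, and write $\mu_t$, $G_t$ and $\mathcal F_t$ for the empirical measure, kernel and filtration. The bracket $A_t=\int_0^t\widehat Q_s\,ds$ is nondecreasing, and $G_t-A_t$ is a martingale. Put $A^\ell=A_{\tau_\ell}$.

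Under (S), $\widehat Q$ is bounded, and under (F), $|\widehat Q^\ell|\le C(1+\operatorname{tr}G^\ell)$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
$$\|\phi_i(t)\|_p\le C_p\sqrt t,\qquad \|\widehat Q_t\|_p\le C_p,\qquad \Big\|\sup_{s\le t}|G_s-A_s|\Big\|_p\le C_p\,t\,n^{-1/2}. \tag{3.2}$$
There is a constant $\bar q$ such that w.o.p. $\widehat Q_t\preceq\bar qI$ at all admissible times. Under (S) this holds surely. Under (F) it follows from Gronwall's inequality on the event $\sup|G-A|\le1$. The exponential martingale inequality then gives
$$\mathbb P\big(|\phi_i(t)|>\lambda\sqrt t\big)\le Ce^{-c\lambda^2}+O(n^{-\infty}). \tag{3.3}$$
By (3.2), we may assume from now on that $n$ is large.

**Lemma 3.3.** Let $Y_1,\dots,Y_n$ be continuous vector-valued local martingales on $[s,s']$ with $d\langle Y_i,Y_j\rangle=\delta_{ij}\,d\Gamma$ and $\Gamma_s=0$. Let $g(y)=\int e^{i\xi\cdot y}\hat g(d\xi)$ for a finite complex measure $\hat g$, and put $[g]=\int|\xi|\,|\hat g|(d\xi)$. For $p\ge2$,
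$$\Big\|\sup_t\Big|\frac1n\sum_jg(Y_j(t))-\frac1n\sum_j(g*\gamma_{\Gamma_t})(Y_j(s))\Big|\Big\|_p\le\frac{C_p[g]}{\sqrt n}\,\|\operatorname{tr}\Gamma_{s'}\|_{p/2}^{1/2}.$$
The same holds conditionally on $\mathcal F_s$.

*Proof.* Put $u_t=n^{-1}\sum_je^{i\xi\cdot Y_j(t)}$ and $b_t=\xi^\top\Gamma_t\xi/2$. Itô's formula gives $du=-u\,db+dM$, where $M_s=0$ and the real and imaginary parts of $M$ have bracket at most $2b/n$. Therefore
$$u_t-e^{-b_t}u_s=M_t-\int_s^tM_r\,e^{b_r-b_t}\,db_r .$$
Since $b$ is nondecreasing, the right side has modulus at most $2\sup|M|$. Apply BDG and integrate in $\xi$. ∎

Mollifying $F$ gives the following consequence, proved in Appendix A.

**Lemma 3.4.** Assume (S) or (F). If $\min_aA^\ell_{aa}\ge c\tau_\ell$ w.o.p., then $\|\widehat Q^\ell-Q(A^\ell)\|_p\le C_pn^{-1/9}$ for every $p$.

**Proposition 3.5.** Under (S) or (F), for every $p$ and all admissible $\ell$,
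$$\|\delta Q^\ell\|_p+\tau_\ell^{-1}\|A^\ell-K^\ell\|_p\le C_pn^{-1/9}.$$

*Proof.* Put $u_\ell=\|A^\ell-K^\ell\|_p$. Under (F), $K^0\preceq A^\ell\preceq CI$ w.o.p., and $Q$ is Lipschitz on this set. Lemma 3.4 gives $\|\delta Q^\ell\|_p\le Cu_\ell+Cn^{-1/9}$. Since $u_{\ell+1}\le u_\ell+h\|\delta Q^\ell\|_p$, Gronwall's inequality proves the claim.

Under (S) we use Proposition 4.1 below, whose proof needs only the case just settled. Together with the monotonicity of $A$, it shows that w.o.p. $A^\ell/\tau_\ell\in\mathcal K_c$ throughout any given window of Lemma 3.1, with $c$ independent of $S$. Lemma 3.4 bounds the errors $E^\ell=\widehat Q^\ell-Q(A^\ell)$. Thus, once $\tau_\ell$ exceeds a fixed constant, $A^\ell/\tau_\ell$ and $K^\ell/\tau_\ell$ lie w.o.p. in the ball of (3.1). In the norm of that lemma,
$$\|\delta Q^\ell\|_p\le(1-\kappa)u_\ell/\tau_\ell+Cn^{-1/9}.$$
For $C'\ge C/\kappa$, the bound $u_\ell\le C'\tau_\ell n^{-1/9}$ therefore passes from $\ell$ to $\ell+1$. Case (F) starts the induction. ∎

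## 4 Separation of Inputs at Finite Width

Throughout this section we assume (S).

**Proposition 4.1.** There is $c>0$ such that, for each $\ell$ and each $v\in\mathcal V$, w.o.p. $v^\top A^\ell v\ge c\tau_\ell$.

A large norm can be carried by a few neurons, so we use a more robust measure of size. For $x\in\mathbb R^n$ and $n'=\lceil n/2\rceil$, set
$$\mathsf d(x)=\min_{|J|=n'}\Big(\frac1{n'}\sum_{j\in J}x_j^2\Big)^{1/2}.$$
At least half of the coordinates satisfy $|x_j|\ge\mathsf d(x)$.

**Lemma 4.2.** Let $x_t=(v\cdot\phi_j(t))_{j\le n}$, and let $\alpha\ge0$ be $\mathcal F_s$-measurable. There is an absolute constant $C_1\ge1$ such that, for every $u>0$, with conditional probability at least $1-(C_1u)^{n'-2}$,
$$\mathsf d(x_t)\ge u\max\big(\mathsf d(x_s),\sqrt\alpha\big)\quad\text{for all }t\ge s\text{ with }v^\top(A_t-A_s)v\ge\alpha .$$

*Proof.* Orthogonal continuous martingales with a common bracket form a time-changed Brownian motion [23, Ch. V]. Fix $J$, and let $B$ be a Brownian motion in $\mathbb R^{n'}$. The probability that $x_{s,J}+B$ enters the ball of radius $r$ after time $\alpha$ is at most
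$$r^{n'-2}\,\mathbb E|x_{s,J}+B_\alpha|^{2-n'}=r^{n'-2}\,\mathbb E\max(|x_{s,J}|,|B_\alpha|)^{2-n'},$$
by Newton's theorem on spherical averages. Also $\mathbb E|B_1|^{2-n'}=2^{1-n'/2}/\Gamma(n'/2)\le(C/\sqrt{n'})^{n'-2}$. Take $r=u\sqrt{n'}\max(\mathsf d(x_s),\sqrt\alpha)$ and sum over at most $2^n$ sets $J$. ∎

Put $u_0=1/(2C_1)$. Choose $M$ and $\underline q>0$ such that, for $z>M$,
$$C_b+C_W\sigma(\pm z)^2\ge2\underline q,\qquad |\sigma(\pm z)-\sigma_\pm|\le|\sigma_+-\sigma_-|/4 .$$
Then $\mathsf d(\phi^\ell(a))>M$ implies $\widehat Q^\ell_{aa}\ge\underline q$.

For $v=e_b-e_a$, write $x=\phi(a)$ and $y=\phi(b)$. For $v=e_a+e_b$, which is needed only when $\nu=1$, take $y=-\phi(b)$ instead. In that case there is no bias, and $y$ evolves with the activation $-\sigma(-\,\cdot)$. This has the same bounds and limits as $\sigma$, so the argument below applies unchanged.

**Lemma 4.3 (Escape).** For all $B,\Lambda\ge1$ there are $d_0>\max(1,M/u_0)$ and $\theta_*>0$ with the following property. Let $s$ be a grid time and $s'$ the first grid time that is at least $2s$. Put $d=\mathsf d(y_s-x_s)$ and $\theta=d/\sqrt s$. Suppose that
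$$\min\big(\mathsf d(x_s),\mathsf d(y_s),d\big)\ge d_0,\qquad \theta\le\theta_*,\qquad \mu_s(x^2+y^2)\le Bs .$$
Then, conditionally on $\mathcal F_s$ and uniformly over such states, w.o.p. $v^\top(A_{s'}-A_s)v\ge\Lambda d^2$.

*Proof.* Let $U=(x+y)/(2\sqrt s)$ and $Y=(y-x)/d$. Let $\Gamma$ be the common bracket of the pairs $(U_j,Y_j)$, started at time $s$. We work on the event $\Gamma_{YY}(s')<\Lambda$ and reach a contradiction outside a set of probability $O(n^{-\infty})$. Martingale estimates involving $Y$ are applied after stopping at $\Gamma_{YY}=\Lambda$. We will choose small constants $r$ and $\delta$, in that order, and then $d_0$ and $\theta_*$.

By Lemma 4.2, w.o.p. $\widehat Q_{aa},\widehat Q_{bb}\ge\underline q$ after time $s$. Since
$$d\Gamma_{UU}=\frac{\widehat Q_{aa}+\widehat Q_{bb}}{2s}\,dt-\frac{\theta^2}4\,d\Gamma_{YY},$$
we have $d\Gamma_{UU}\le\bar q\,dt/s$. For small $\theta_*$, $\Gamma_{UU}$ grows by at least $\underline q/4$ on each half of $[s,2s]$.

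Below, sums run over $s\le\tau_\ell<s'$. On the set $O=\{xy<0,\ |x|,|y|>M\}$, the two activations differ by at least $|\sigma_+-\sigma_-|/2$. Hence
$$c\sum h\,\mu^\ell(O)\le C_W\sum h\,\mu^\ell\big((\sigma(y)-\sigma(x))^2\big)=d^2\,\Gamma_{YY}(s')<\Lambda d^2. \tag{4.1}$$
We show that the left side is in fact at least of order $d^2/\theta$.

*Step 1: the cross bracket is small.* Let $E$ be the set where $x$ and $y$ have the same sign and both exceed $\delta\sqrt s$ in modulus. We may assume $\delta\sqrt s>M$, because $\sqrt s\ge d_0/\theta_*$. Lemma 3.3, applied to $x/\sqrt s$ and a fixed bump function, gives w.o.p.
$$\mu_t(|x|\le\delta\sqrt s)\le C\delta\sqrt{s/(t-s)}\qquad(s<t\le s'),$$
and likewise for $y$. With (4.1), this yields $\sum h\mu^\ell(E^c)\le C\delta s+C\Lambda d^2$.

Now $d\Gamma_{UY}=(\widehat Q_{bb}-\widehat Q_{aa})\,dt/(2d\sqrt s)$, and $|\widehat Q^\ell_{bb}-\widehat Q^\ell_{aa}|\le C\mu^\ell(|\sigma(y)-\sigma(x)|)$. On $E$ the integrand is at most $C/(\delta\sqrt s)$. On $E^c$ we use Cauchy–Schwarz and (4.1). Thus
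$$\sup_t|\Gamma_{UY}(t)|\le\frac C{\delta d_0}+C\sqrt{\Lambda(\delta+\Lambda\theta_*^2)}. \tag{4.2}$$

*Step 2: many neurons come near $U=0$.* Fix a smooth function $\mathsf b$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\mathsf a(Y)=1-\mathsf b(2Y)$ and $g=\mathsf b(2U/r)\,\mathsf a(Y)$.

At time $s$, at least $n/4$ neurons have $|Y_j|\ge1$ and $U_j^2\le2B$. Let $t\in[3s/2,2s]$. If $\Gamma_t$ were diagonal, $g*\gamma_{\Gamma_t}$ would be at least $c_Br$ at each of these points. The off-diagonal entry changes this value by at most $\|\partial_U\partial_Yg\|_\infty|\Gamma_{UY}|\le C|\Gamma_{UY}|/r$. By (4.2), we can make this less than $c_Br/2$. Lemma 3.3 then gives w.o.p.
$$\mu_t\big(1_{|U|\le r}\,\mathsf a(Y)\big)\ge c_1r\qquad(3s/2\le t\le2s), \tag{4.3}$$
where $c_1>0$ does not depend on $r$.

*Step 3: from scale $r$ to scale $\theta$.* Let $p_\theta\le8/\theta$ be the triangular probability density on $[-\theta/8,\theta/8]$, and let $\psi=p_\theta*(re^{-|\cdot|/r})$. Then
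$$\psi''=\psi/r^2-2p_\theta,\qquad 0<\psi\le r,\qquad |\psi'|\le\psi/r,$$
and $\psi\ge e^{-2}r$ on $[-r,r]$ when $\theta_*\le r$.

Apply Itô's formula to $\mu_t(\psi(U)\mathsf a(Y))$. Since $\mathsf a\ge0$ has bounded second derivative, $\mathsf a'^2\le C\mathsf a$. Hence
$$2|\psi'\mathsf a'|\,|d\Gamma_{UY}|\le\frac{\psi\mathsf a}{2r^2}\,d\Gamma_{UU}+C\psi\,d\Gamma_{YY}.$$
It follows that
$$2\int_s^{2s}\mu_t(p_\theta\mathsf a)\,d\Gamma_{UU}\ge\int_s^{2s}\frac{\mu_t(\psi\mathsf a)}{2r^2}\,d\Gamma_{UU}-Cr\Lambda-|\mathcal M|,$$
where $\mathcal M$ is a martingale increment with bracket at most $C\Lambda/n$. By (4.3), the first term on the right is bounded below independently of $r$. Choose $r$ so that $Cr\Lambda$ is at most half of this lower bound. With $H=\{|U|\le\theta/8,\ |Y|\ge1/2\}$, we obtain w.o.p.
$$\mathcal I:=\int_s^{s'}\mu_t(H)\,dt\ge c_2\theta s=c_2d^2/\theta .$$

*Step 4: return to grid times.* On $H$, the coordinates $x$ and $y$ have opposite signs and modulus at least $d/8$. Their remaining increments before the next grid time have variance at most $\bar q$. For large $d_0$, a neuron in $H$ is therefore in $O$ at the next grid time with conditional probability at least $1/2$.

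For one neuron and one layer, let $\xi\in[0,h]$ be the time spent in $H$, and let $\xi'=h1_O(\phi_j^{\ell+1})$. Given the past, $\mathbb E\xi'\ge\frac12\mathbb E\xi$. Since $e^{\xi/8-\xi'}\le1+\xi/4-\xi'/2$, the conditional mean of $e^{\xi/8-\xi'}$ is at most $1$.

The neurons are conditionally independent within a layer. With $\mathcal I'=\sum h\mu^{\ell+1}(O)$, it follows that $\mathbb Ee^{n(\mathcal I/8-\mathcal I')}\le1$. Hence w.o.p.
$$\mathcal I'\ge c_2d^2/(8\theta)-1 .$$
But (4.1) gives $\mathcal I'\le1+C\Lambda d^2$. This is a contradiction for small $\theta_*$. ∎

*Proof of Proposition 4.1.* Let $s_0$ be a grid time to be chosen, and let $s_{k+1}\in[2s_k,3s_k]$ be the first grid time that is at least $2s_k$. Set
$$\theta_k=\mathsf d(y_{s_k}-x_{s_k})/\sqrt{s_k},\qquad r_k=\big(\mu_{s_k}(x^2+y^2)/s_k\big)^{1/2}.$$
The triangle inequality gives $r_{k+1}\le r_k/\sqrt2+r_k'$, where $r_k'$ is the root mean square of the increments of $(x_j,y_j)$, divided by $\sqrt{s_{k+1}}$. As in (3.2), given $\mathcal F_{s_k}$, the variable $r_k'$ has bounded moments and is w.o.p. at most $r_*=\sqrt{2\bar q+1}$.

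Put $B=(10r_*)^2$ and $\Lambda=(8/u_0)^2$, and take $d_0$ and $\theta_*$ from Lemma 4.3. By Lemma 3.2 and case (F) of Proposition 3.5, there is a bounded $s_0$ such that w.o.p. $v^\top A_{s_0}v\ge(d_0/u_0)^2$ for all $v\in\mathcal V$. Lemma 4.2 with $s=0$ shows that w.o.p.
$$\mathsf d(x_t),\ \mathsf d(y_t),\ \mathsf d(y_t-x_t)\ge d_0\quad\text{for all }t\ge s_0. \tag{4.4}$$
In particular $\widehat Q_{aa}\ge\underline q$ after $s_0$, which settles the case $v=e_a$.

For the other directions, choose $p$ with $0.9^p\le u_0/8$ and define
$$\mathcal L_k=\max(r_k,\,0.9\sqrt B)^p/\theta_k .$$
Suppose that the inequalities in (4.4) hold at time $s_k$. Conditionally on $\mathcal F_{s_k}$, w.o.p. we have $\theta_{k+1}\ge u_0\theta_k/2$ and one of the following.

* If $r_k>\sqrt B$, the numerator of $\mathcal L$ shrinks by a factor of at least $0.9^{-p}$. Hence $\mathcal L_{k+1}\le\mathcal L_k/4$.
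* If $r_k\le\sqrt B$ and $\theta_k\le\theta_*$, the numerator does not grow, and Lemmas 4.2 and 4.3 give $\theta_{k+1}\ge4\theta_k$. Again $\mathcal L_{k+1}\le\mathcal L_k/4$.
* Otherwise $\mathcal L_{k+1}\le\mathcal L_*:=2B^{p/2}/(u_0\theta_*)$.

Enlarge $\mathcal L_*$ so that $\mathcal L_0\le\mathcal L_*$ w.o.p. Let $\mathcal E_k$ be the event that $\mathcal L_0\le\mathcal L_*$ and that the inequalities in (4.4) hold at $s_0,\dots,s_k$. Put $a_k=\mathbb E[\mathcal L_k;\ \mathcal L_k>\mathcal L_*,\ \mathcal E_k]$.

By the tail bound in Lemma 4.2, $\mathcal L_{k+1}/\mathcal L_k$ has bounded conditional second moment. Cauchy–Schwarz on the exceptional events gives
$$a_0=0,\qquad a_{k+1}\le a_k/4+O(n^{-\infty})\,(a_k+\mathcal L_*).$$
Thus $\sup_ka_k=O(n^{-\infty})$, and for each $k$, w.o.p. $\theta_k\ge c$. This bounds $v^\top G_{s_k}v/s_k$ from below. By (3.2), the same holds for $A_{s_k}$. Monotonicity of $A$, together with $A^\ell\succeq K^0$, covers the remaining layers. ∎

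## 5 The Expansion to All Orders

We first construct an approximate expansion on each range $n\in[R,4R]$, allowing logarithmic losses. Comparing overlapping ranges then removes the losses.

Fix the order $m$, let $R$ be a large integer, and put $\eta=R^{-D}$. We write $\lesssim$ for a bound up to a constant times a power of $\log R$. A *test function at layer $\ell$* is a smooth function $g$, independent of $n\in[R,4R]$, such that
$$\|\nabla^kg\|_\infty\lesssim(\eta^2\tau_\ell)^{-k/2}\quad\text{for each }k\ge0 .$$
Appendix A shows that, for a large enough constant $D$, there are matrix-valued test functions $F_\eta^\ell$ with
$$\|\delta Q^\ell-X^\ell(F^\ell_\eta)\|_2+\|F-F^\ell_\eta\|_{L^2(\gamma^\ell)}\le CR^{-m-1}. \tag{5.1}$$

### 5.1 One-Block Estimates

For $\ell\le\ell'$, write $P_{\ell,\ell'}g=g*\gamma_{K^{\ell'}-K^\ell}$. For $\ell<\ell'$, put
$$w_{\ell\ell'}=\frac h{\tau_{\ell'}-\tau_\ell+\eta^2\tau_{\ell'}},\qquad\text{so that}\qquad \sum_{\ell<\ell'}w_{\ell\ell'}\le\log(1+\eta^{-2})\lesssim1. \tag{5.2}$$

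**Lemma 5.1.** For $i\in B$, let $g_i$ be a test function at a layer $\ell_i>\ell$. Form $c_B$ from the functions $f_i=P_{\ell+1,\ell_i}g_i$, and let $w=\max_iw_{\ell\ell_i}$.

(a) If $r+|B|\ge2$, then $w^{-1}\partial_Q^rc_B(\,\cdot\,;Q_\ell)$ is a test function at layer $\ell$.

(b) For $r\ge1$, the Taylor polynomial of degree $r-1$ at $Q_\ell$ approximates $c_B(x;Q)$ with error $\lesssim w|Q-Q_\ell|^r$, for all $x$ and all $Q\succeq0$.

*Proof.* Let $t=\min_i(\tau_{\ell_i}-\tau_{\ell+1}+\eta^2\tau_{\ell_i})$, so that $w=h/(h+t)$. Placing $j$ derivatives either on $g_i$ or on the Gaussian kernel, and using Lemma 3.2, gives
$$\|\nabla^{k+j}f_i\|_\infty\lesssim(\eta^2\tau_\ell)^{-k/2}\,t^{-j/2}.$$

The cumulant is a polynomial in convolutions of products of the $f_i$ with $\gamma_{hQ}$. A derivative in $Q$ acts on such a convolution as $h\mathcal D$, and so costs a factor $h/t$. If $Q\succeq cI$, it can instead be placed on the density at bounded cost. Since $\min(1,h/t)\le2w$, this proves (a) for $r\ge1$ and (b) for $Q$ near $Q_\ell$.

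For arbitrary $Q,Q'\succeq0$, the first bound gives
$$|c_B(x;Q)-c_B(x;Q')|\lesssim\min(1,h|Q-Q'|/t),$$
and similarly for derivatives in $x$. This proves (b) away from $Q_\ell$. It also proves (a) for $r=0$, because $c_B(x;0)=0$ when $|B|\ge2$. ∎

**Lemma 5.2.** If $g$ is a test function at layer $L$, then $\|X^L(g)\|_p\lesssim n^{-1/9}$ for every $p$.

*Proof.* Telescope $X^\ell(P_{\ell,L}g)$. Its initial value is $\lesssim n^{-1/2}$ in $L^p$. By Lemma 5.1(b), each increment has conditional mean $\lesssim w_{\ell L}|\delta Q^\ell|$. The centered part of the increment is an average of $n$ conditionally independent terms. By the bounds on $P_{\ell+1,L}g$ and its gradient, each term has conditional $L^p$ norm $\lesssim(w_{\ell L}(1+|\widehat Q^\ell|))^{1/2}$. Burkholder's inequality, (5.2) and Proposition 3.5 give the claim. ∎

### 5.2 Iteration along the Linearized Flow

Given a test function $g$ at layer $L$, set $g^L=g$ and define, backward in $\ell$,
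$$J^\ell=\gamma^\ell(\mathcal Dg^\ell),\qquad g^\ell=P_{\ell,\ell+1}g^{\ell+1}+hJ^{\ell+1}:F_\eta^\ell .$$
Then $J^\ell=(I+h\tilde\chi_\ell)^\top J^{\ell+1}$, where $\tilde\chi_\ell=\gamma^\ell(\mathcal DF_\eta^\ell)$. By (1.1) and (5.1), $|J^L|\lesssim1/\tau_L$, and $\tau_\ell\|\tilde\chi_\ell-\chi_\ell\|\to0$ uniformly as $R\to\infty$. Under (S), (3.1) therefore gives, for large $R$,
$$|J^\ell|\lesssim\tau_L^{-1}(\tau_L/\tau_\ell)^{1-\kappa/2}.$$
Under (F), simply $|J^\ell|\lesssim1$. In both cases,
$$g^\ell=P_{\ell,L}g+\sum_{\ell\le\ell'<L}hJ^{\ell'+1}:P_{\ell,\ell'}F_\eta^{\ell'},\qquad \sum_{\ell'<L}h|J^{\ell'+1}|\lesssim1. \tag{5.3}$$
In particular, $g^\ell$ is a test function at layer $\ell$.

A *monomial* at layer $\ell$ is a product $n^{-j}\prod_{i=1}^kX^\ell(g_i)$ with test functions $g_i$. We assign it the *degree* $3j+k$. By Lemma 5.2, a monomial of degree $q$ is $\lesssim n^{-q/9}$ in $L^1$.

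**Lemma 5.3.** The mean of a monomial of degree $q$ is a sum of three terms:

* a polynomial in $1/n$ of bounded degree, with coefficients $\lesssim1$;
* a linear combination of means of monomials of degree greater than $q$, whose absolute coefficients have sum $\lesssim1$;
* an error $\lesssim R^{-m-1}$.

All coefficients are independent of $n\in[R,4R]$.

*Proof.* It suffices to treat $\prod_{i=1}^kX^L(g_i)$. We telescope the mean of $\Pi^\ell=\prod_iX^\ell(g_i^\ell)$. By independence, $\mathbb E\Pi^0$ is a polynomial in $1/n$ of the stated kind. Put
$$W_\ell=w_{\ell L}+\sum_i\sum_{\ell<\ell'<L}h|J_i^{\ell'+1}|\,w_{\ell\ell'}.$$
By (5.2) and (5.3), $\sum_{\ell<L}W_\ell\lesssim1$. By multilinearity, Lemma 5.1 holds for the functions $g_i^{\ell+1}$ with $W_\ell$ in place of $w$.

The conditional mean of $\Pi^{\ell+1}$ is a sum, over partitions of $\{1,\dots,k\}$, of products of conditional cumulants. In each cumulant (2.1), we make three substitutions. We Taylor expand in $\delta Q^\ell$ up to a remainder of order $9(m+1)$, we replace $\delta Q^\ell$ by $X^\ell(F_\eta^\ell)$, and we write $\mu^\ell=\gamma^\ell+X^\ell$. By Lemma 5.1(b), Proposition 3.5 and (5.1), the total error in the mean is $\lesssim W_\ell R^{-m-1}$.

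For a singleton $\{i\}$ we have $\gamma^\ell(\partial_Qc_{\{i\}})=hJ_i^{\ell+1}$. The terms of degree one in the conditional mean of $X^{\ell+1}(g_i^{\ell+1})$ therefore add up to $X^\ell(g_i^\ell)$. By Lemma 5.1(a), the other terms are monomials of degree at least two, with coefficients $\lesssim W_\ell$.

A block with $|B|\ge2$ gives monomials of degree at least $3(|B|-1)>|B|$, again with coefficients $\lesssim W_\ell$.

Up to the error above, $\mathbb E\Pi^{\ell+1}-\mathbb E\Pi^\ell$ is thus a sum of boundedly many means of monomials of degree greater than $k$, with coefficients $\lesssim W_\ell$. Summing over $\ell$ finishes the proof. ∎

### 5.3 Proof of Theorem 1.1

Let $f(n)$ be a mixed moment of the entries of $\Delta^\ell$. Cut off $z_az_b/\tau_\ell$ smoothly at $|z|=\sqrt{\tau_\ell}\log R$. This gives a test function, and by (3.2) and (3.3) it changes $f(n)$ by $O(n^{-\infty})$. Iterate Lemma 5.3 until every remaining monomial has degree at least $9(m+1)$. We obtain a polynomial $\mathcal P_R$ of degree at most $m$, with coefficients $\lesssim1$, such that
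$$|f(n)-\mathcal P_R(1/n)|\le CR^{-m-1/2}\qquad(R\le n\le4R,\ R\ge R_0).$$
Here $C$ and $R_0$ do not depend on $h$ or $\ell$.

At the integers $n\in[2R,4R]$, the difference $\mathcal P_R(1/n)-\mathcal P_{2R}(1/n)$ is $O(R^{-m-1/2})$. Apply Lagrange interpolation in the variable $R/n$ at $m+1$ well-separated points. It shows that the coefficients of $n^{-j}$ differ by $O(R^{j-m-1/2})$. For $j\le m$, these differences are summable along $R=2^iR_0$. Hence the polynomials converge to a polynomial $\mathcal P$ with uniformly bounded coefficients, and
$$|f(n)-\mathcal P(1/n)|\le Cn^{-m-1/2}.$$
Using order $m+1$ improves the remainder to $Cn^{-m-1}$. All mixed moments, and therefore all joint cumulants, have uniform expansions.

For each fixed $(h,\ell)$, Proposition 2.1 shows that the coefficients of $n^0,\dots,n^{2-k}$ in a cumulant of order $k\ge2$ vanish. So does the constant term of $\mathbb E\Delta^\ell$. This proves the cumulant bounds in (ii), and the moment bounds follow from them.

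For (i), Taylor expand $\Phi$ to degree $2m+1$ at $K^\ell/\tau_\ell$. By Lemma 3.2 and (ii), the remainder has mean $O(n^{-m-1})$.

For (iii), the output lies in a Borel set $E$ with probability $\mathbb E\,\gamma_{G^\ell/\tau_\ell}(E)$. The map $k\mapsto\gamma_k(E)$ is bounded. By (1.1), so are its first two derivatives near $K^\ell/\tau_\ell$, uniformly in $E$. The total variation distance is therefore at most $C|\mathbb E\Delta^\ell|+C\,\mathbb E|\Delta^\ell|^2\le C/n$. ∎

## 6 Fluctuations at Infinite Depth

**Theorem 6.1.** Assume (S). Let $\mathsf Z$ be a Brownian motion with covariance $K_*$, and put
$$V_*=\operatorname{Cov}\Big(\mathsf Z_1\mathsf Z_1^\top+\int_0^1u^{-\chi_*}F_\infty(\mathsf Z_u)\,du\Big).$$
Then $V_4^\ell/\tau_\ell^2\to V_*$ as $\tau_\ell\to\infty$, uniformly in $\varepsilon\in(0,1]$. Along every sequence with $n\to\infty$ and $\varepsilon^2\ell\to\infty$, the matrix $\sqrt n\,\Delta^\ell$ converges in law to $\mathcal N(0,V_*)$.

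If $C_b=0$ and $\sigma_-=-\sigma_+$, then $(V_*)_{ab,ab}=q_*^2v_*$ for $a\ne b$, where
$$v_*=\frac\pi{\pi-2}\Big[1+\frac4{\pi^2}\int_0^1u^{-2/\pi}\big(\arcsin^2\!\sqrt u-u\big)\,du\Big]\approx3.06 .$$
The $G$-only closure gives $\pi/(\pi-2)$ in place of $v_*$.

*Proof.* From Section 2, $V_4^L=\operatorname{Cov}(\omega^L+\alpha^L)$, where
$$\alpha^L=\sum_{\ell<L}h\,(I+h\chi_{L-1})\cdots(I+h\chi_{\ell+1})\,\big(F(Z^\ell)-Q_\ell\big).$$
We have $\tau_\ell\chi_\ell\to\chi_*$. The matrix product therefore tends to $u^{-\chi_*}$ when $\tau_\ell/\tau_L\to u>0$. By (3.1), its norm is at most $C(\tau_\ell/\tau_L)^{\kappa-1}$.

The finite-dimensional distributions of $Z^\ell/\sqrt{\tau_L}$ converge to those of $\mathsf Z$. The bounded functions $F(\sqrt{\tau_L}\,\cdot)$ converge to $F_\infty$ locally uniformly off the coordinate hyperplanes. Dominated convergence gives $V_*$. Convergence in law follows because, by Theorem 1.1, the mean of $\sqrt n\,\Delta^\ell$ and its cumulants of order at least three tend to zero.

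In the symmetric case, $K_*=q_*I$, and $\chi_*$ multiplies off-diagonal entries by $\chi=2/\pi$. Let $B$ and $B'$ be independent standard Brownian motions. The limit of the orthogonal decomposition in Section 2 is
$$\operatorname{sgn}B_u\operatorname{sgn}B_u'=\chi B_uB_u'/u+\zeta_u,\qquad \mathbb E\,\zeta_u\zeta_t=\chi^2\big(\arcsin^2\!\sqrt{u/t}-u/t\big)\quad(u\le t).$$
The quadratic part gives the limit of $(V_G)_{ab,ab}/(q_*\tau)^2$. It equals
$$B_1B_1'+\chi\int_0^1u^{-\chi-1}B_uB_u'\,du=\int_0^1u^{-\chi}\,d(B_uB_u'),$$
which has variance $1/(1-\chi)$. The remaining part $\int_0^1u^{-\chi}\zeta_u\,du$ has variance $\frac{\chi^2}{1-\chi}\int_0^1u^{-\chi}(\arcsin^2\!\sqrt u-u)\,du$. ∎

## 7 Discussion

**Role of the hypotheses.** Take $N=1$ and $C_b=0$. For ReLU, (2.2) and (2.3) give
$$V_4^\ell/(K^\ell)^2\ge2+2\ell\big(1-(1+hC_W/2)^{-2}\big),$$
so the relative variance coefficient is unbounded in depth.

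Boundedness of $\sigma$ is not sufficient either. The Heaviside step satisfies every condition of (S) except the last. For this activation, the network samples a Brownian path in $\mathbb R^n$ with time gaps in $[hC_W/n,\,hC_W]$, and it freezes once all coordinates are negative. Brownian motion almost surely spends arbitrarily long intervals in the negative orthant. Hence $G^\ell/\tau_\ell\to0$ at every fixed width, while $K^\ell/\tau_\ell\to C_W/2$.

**Machine-learning significance.** Under (S), the width needed for a given accuracy of the normalized infinite-width kernel does not depend on depth, even with unscaled branches. The error of the $G$-only closure does not disappear with depth. For tanh without bias, the closure misses about a tenth of the limiting off-diagonal variance.

**Scope and future work.** The bounds hold at each layer with common constants. They do not control the supremum over infinitely many layers of one network. The constants depend on the number of inputs and on $K^0$. Gradients, training and normalization layers are not treated, nor is ReLU at unbounded residual time.

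## 8 Conclusion

For activations satisfying (S), the finite-width expansion of the normalized ResNet kernel holds to every order at every depth. For activations satisfying (F), it holds at bounded residual time. In both cases, the first corrections to the kernel-only theory are determined by a single process $\beta$, the response to the non-quadratic part of the activation product along one neuron's trajectory.

## A Technical Results

### A.1 The Mollified Activation

Let $\eta$ be small, and put $\lambda=\log(1/\eta)$ and $\tau=\tau_\ell$. Convolve $\sigma$ with a fixed smooth probability density rescaled to $[-\eta\sqrt\tau,\eta\sqrt\tau]$, and multiply by the cutoff $\mathsf b(z/(\lambda\sqrt\tau))$ of Section 4. Define $F_\eta^\ell$ with this function in place of $\sigma$. Under either hypothesis,
$$\|\nabla^kF_\eta^\ell\|_\infty\le C_k\lambda^2(\eta^2\tau)^{-k/2}.$$

Mollification changes $\sigma(z)$ by at most its variation on $[z-\eta\sqrt\tau,z+\eta\sqrt\tau]$. For every probability measure $\mathfrak m$ on $\mathbb R^N$, it follows that
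$$\mathfrak m(|F-F_\eta^\ell|)\le C\lambda\sum_a\int_{|u|\le2\lambda\sqrt\tau}\mathfrak m\big(|z_a-u|\le\eta\sqrt\tau\big)\,|d\sigma|(du)+C\,\mathfrak m\Big(\frac{|z|^2}\tau1_{|z|>\lambda\sqrt\tau}\Big). \tag{A.1}$$
The measure $|d\sigma|$ has mass at most $C\lambda$ on this range. Suppose that $\eta$ is comparable to a negative power of $n$ and that $\mathfrak m$ is $\mu^\ell$, $\gamma^\ell$ or $\gamma_{A^\ell}$. Then the last term is $O(n^{-\infty})$ in every $L^p$, by the bounds of Section 3.2.

### A.2 Proof of Lemma 3.4

Take $\eta=n^{-1/8}$ and apply Lemma 3.3 to $\phi_j/\sqrt\tau$ on $[0,\tau]$. Apart from the constant $C_b$, an entry $g$ of $F_\eta^\ell(\sqrt\tau\,\cdot)$ depends on at most two variables and is supported in a box of side $4\lambda$. Thus $|\hat g(\xi)|\le C\lambda^4(1+\eta|\xi|)^{-4}$ and $[g]\le C\lambda^4\eta^{-3}$. Hence
$$\|\mu^\ell(F_\eta^\ell)-\gamma_{A^\ell}(F_\eta^\ell)\|_p\le C\lambda^4n^{-1/8}.$$

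By assumption, w.o.p. $\gamma_{A^\ell}(|z_a-u|\le2\eta\sqrt\tau)\le C\eta$ for all $u$. A bump function of width $\eta$ has $[g]\le C/\eta$, so Lemma 3.3 also gives
$$\|\mu^\ell(|z_a-u|\le\eta\sqrt\tau)\|_p\le C(\eta+\eta^{-1}n^{-1/2}).$$
Apply (A.1) to $\mu^\ell$ and $\gamma_{A^\ell}$, using Minkowski's inequality. The total error is at most $C\lambda^4n^{-1/8}\le Cn^{-1/9}$. ∎

### A.3 Proof of (5.1)

We need a small-ball estimate at scales far below $1/n$. Polynomial bounds of this type are known for controlled martingales [24], and we give the short argument needed here.

By Lemma 3.2 and Proposition 3.5, there are constants $0<q_1\le q_2$ such that, for each admissible $t$, w.o.p. $(\widehat Q_t)_{aa}\in[q_1,q_2]$. Put $\alpha=q_1/(2q_2)$, $r(t)=\eta^2+1-t/\tau$, and
$$f(t,x)=r(t)^{-\alpha}\exp\Big(-\frac{(x-u)^2}{2q_2\tau\,r(t)}\Big).$$
Differentiation shows that $(\partial_t+\frac q2\partial_x^2)f\le0$ for $q\in[q_1,q_2]$. Moreover $|\partial_tf|+|\partial_x^2f|\le C\eta^{-2\alpha-2}/\tau$ and $f(0,0)\le1$. Itô's formula therefore gives
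$$\sup_u\mathbb P\big(|\phi_1^\ell(a)-u|\le\eta\sqrt\tau\big)\le C\eta^{2\alpha}+\eta^{-2}O(n^{-\infty}).$$

With $\eta=R^{-D}$, (A.1) now shows that $F-F_\eta^\ell$ is $\lesssim R^{-2\alpha D}$ in $L^1$, under both $\gamma^\ell$ and the law of $\phi_1^\ell$. Its $L^4$ norms are $\lesssim1$. By interpolation, its $L^2$ norms are $\lesssim R^{-2\alpha D/3}$. Any $D>3(m+1)/(2\alpha)$ gives (5.1). ∎
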